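# Maximal Quadratic Minorization for Weighted Sum-Rate Maximization in Multi-Stream MIMO Interference Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang and Zhao proved that XMMSE has the smallest admissible coefficient in a one-parameter family of quadratic minorizers of the scalar rate. This paper treats the log-determinant rate, with any numbers of antennas and streams, and allows arbitrary quadratic terms. As in the scalar theorem, a minorizer must be valid for every positive definite interference-plus-noise covariance. We construct a closed-form minorizer that is maximal: no other polynomial of degree at most two lies between it and the rate. Among the quadratic minorizers that are affine in the covariance and attain the scalar optimum on each stream, it has the least normalized curvature in every unitarily invariant norm, and it is the only one with this property. The matrix XMMSE bound is not maximal at any nonzero signal, and its cross-stream curvature can exceed the optimal value by an unbounded factor. The two bounds are not pointwise ordered in general. Nevertheless, at every local maximizer with full-rank signals and positive power multipliers, the sorted contraction factors of the new iteration are no larger than those of XMMSE. For one stream with nonzero filtered interference, we also find the strictly smaller optimal coefficient that a known noise floor permits.**

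***Index Terms*—Weighted sum-rate maximization, quadratic minorization, minorization–maximization, MIMO interference channel, conditionally negative definite matrices.**

## I. Introduction

Linear precoders for interfering links are often designed by maximizing a weighted sum rate (WSR). The problem is NP-hard [1], so practical methods repeatedly maximize a tractable lower bound of the objective.

The best-known bounds are quadratic. The weighted minimum mean-square error (WMMSE) algorithm [2], [3] and fractional programming [4] are minorization–maximization (MM) methods [5] of this kind, as explained in [6]. Yang and Zhao obtained a tighter bound, XMMSE, from an integral representation of the rate [7]. They then proved that, for a single-antenna link, XMMSE has the smallest admissible coefficient $a$ among first-order-consistent bounds that are affine in the interference and have quadratic term $-a|x-\underline x|^2$ [8, Thm. 1]. Jiao *et al.* developed surrogate-enhanced fractional programming [9] and showed that its matrix form gives the same MM surrogate as matrix XMMSE [10].

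A second line of work gives up the quadratic structure. Khan found the greatest interference-linear minorizer for one stream by conjugating the rate in the interference [11], and Shen extended the conjugate to several streams [12]. This nonquadratic envelope lies above every minorizer that is affine in the covariance and valid for all covariances, including ours. It does not identify the best quadratic below it. Quadratic bounds remain of interest because they give quadratic subproblems, on which low-complexity schemes such as [6], [13] are built.

Optimal quadratic bounds have also been studied outside communications, in one dimension [14] and in several [15]. Kümmerle *et al.* showed that harmonic-mean weights are optimal among power means for majorizing the smoothed nuclear norm [16].

For the multiple-input multiple-output (MIMO) rate, these works leave the following question open: *How much curvature does a quadratic minorizer need in the directions that mix two streams?* Such directions have no scalar counterpart. We show that the answer is an explicit function of the two signal-to-interference-plus-noise ratios (SINRs), and that one minorizer attains it for all pairs of streams at once. Our contributions are the following.

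- **A new quadratic minorizer.** We give a closed-form lower bound of the MIMO rate, valid in all dimensions and at reference points of any rank.
- **Optimality.** On the domain of all positive definite covariances, the bound is maximal among all quadratic polynomials. It has the least curvature among covariance-affine bounds that attain the scalar optimum on each stream (Theorem 5). The theorem of [8] is the one-dimensional case of Corollary 6.
- **Comparison with XMMSE.** Matrix XMMSE is not maximal at any nonzero signal (Proposition 8). At local maximizers with full-rank signals and positive multipliers, our linearized iteration contracts at least as fast (Theorem 9).
- **A known noise floor.** For one stream with nonzero filtered interference, we determine the optimal coefficient when the noise power is known. The resulting bound is tighter than that of [8], and near zero signal it exceeds the envelope of [11] (Proposition 10).

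We take the conjugate formula from [11], [12]. The Hermitian part of the filtered signal also appears in [12], and the idea of testing a bound by switching a signal off comes from [8].

## II. Problem Formulation

We write $A^*$ for the conjugate transpose, $\operatorname{He}(A)=(A+A^*)/2$, and $\langle A,A'\rangle=\operatorname{Re}\operatorname{tr}(A^*A')$. The symbol $\circ$ is the entrywise product, and $E_{ij}$ is a matrix unit. Eigenvalues $\lambda_k$ and singular values $s_k$ are listed in decreasing order. A Hermitian matrix is split into its positive and negative parts as $H=H_+-H_-$.

There are $J$ links. Link $\ell$ has precoder $V_\ell$, priority $w_\ell>0$ and power budget $P_\ell>0$. The channel from transmitter $\ell'$ to receiver $\ell$ is $G_{\ell\ell'}$. Define

$$X_\ell=G_{\ell\ell}V_\ell,\qquad Y_\ell=\sigma^2I+\sum_{\ell'\ne\ell}G_{\ell\ell'}V_{\ell'}V_{\ell'}^*G_{\ell\ell'}^* .$$

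With $g(X,Y)=\log\det(I+X^*Y^{-1}X)$, the WSR problem is

$$\max_V\ f(V)=\sum_{\ell=1}^Jw_\ell\,g(X_\ell,Y_\ell)\quad\text{s.t.}\quad\|V_\ell\|_F^2\le P_\ell. \tag{1}$$

### A. Precoder Updates

Fix one link and a reference point $\underline X\in\mathbb C^{n\times d}$, $\underline Y\succ0$. Let $\gamma_1\ge\dots\ge\gamma_r>0$ be the nonzero eigenvalues of $\underline X^*\underline Y^{-1}\underline X$. These are the stream SINRs. Let $T\in\mathbb C^{d\times r}$ hold corresponding orthonormal eigenvectors, and put

$$W=\underline Y^{-1}\underline X\,T\operatorname{diag}\big((1+\gamma_i)^{-1/2}\big).$$

For $t>0$, define

$$z(t)=2\sinh t,\quad p(t)=2e^{-t},\quad b(t)=\frac{2t}{\sinh t},\quad a(t)=\frac{b(t)-p(t)}{2z(t)}. \tag{2}$$

Denote their values at $t_i=\frac12\log(1+\gamma_i)$ by $z_i,p_i,b_i,a_i$. Let $B=\operatorname{diag}(b_i)$, and let $C$ be the symmetric matrix with

$$c_{ij}=c_{ji}=\frac{b_j-p_i}{2z_i},\qquad i\le j. \tag{3}$$

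In particular, $c_{ii}=a_i$. The proposed minorizer is

$$\begin{aligned}Q_\star(X,Y)&=\Phi\big(\operatorname{He}(W^*XT)\big)-\operatorname{tr}(W^*YW),\\ \Phi(H)&=\operatorname{tr}(BH)-\sum_{i,j}c_{ij}|H_{ij}|^2.\end{aligned} \tag{4}$$

If $\underline X=0$, we set $Q_\star=0$. From now on, $r\ge1$.

The coefficients are constant on groups of equal SINRs, so (4) does not depend on the choice of $T$. Since matrices with orthonormal columns form a compact set, it follows that (4) varies continuously with the reference point wherever $r=d$.

Applying (4) to every term of (1) separates the transmitters. With the link index suppressed, transmitter $\ell$ solves

$$\max_{\|V\|_F^2\le P}\ w\,\Phi\big(\operatorname{He}(M^*VT)\big)-\operatorname{tr}(V^*LV), \tag{5}$$

where $M=G_{\ell\ell}^*W_\ell$ and $L=\sum_{\ell'\ne\ell}w_{\ell'}G_{\ell'\ell}^*W_{\ell'}W_{\ell'}^*G_{\ell'\ell}$. This problem is concave, because $c_{ij}>0$ by Lemma 2 below.

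For a multiplier $\eta>0$, let $R=wM^*(L+\eta I)^{-1}M$. In terms of the Hermitian gradient $\Lambda=B-2C\circ H$ of $\Phi$, the stationarity conditions are

$$\Lambda+\tfrac12\,C\circ(R\Lambda+\Lambda R)=B,\qquad V=\tfrac w2(L+\eta I)^{-1}M\Lambda T^*. \tag{6}$$

After entrywise division by $C$, the first equation is a positive definite linear system in $r^2$ real unknowns. It costs $\mathcal O(r^6)$ for each value of $\eta$, whatever the numbers of antennas. The multiplier is found by bisection on the power, with $\eta\downarrow0$ if the budget is never reached.

**Algorithm 1** MIMO precoding with the minorizer $Q_\star$

**Input:** Channels, noise power, budgets, priorities and feasible precoders.

1. Compute $X_\ell$ and $Y_\ell$ for every link.
2. Form $T_\ell$, $W_\ell$, $B_\ell$ and $C_\ell$.
3. Update all precoders simultaneously by (5)–(6).
4. Repeat steps 1–3 until a stopping rule is met.

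**Output:** Precoders $V_1,\dots,V_J$.

By Theorem 5, (4) is a global lower bound that is exact at the reference point. The WSR values are therefore nondecreasing, and they converge because they are bounded.

## III. Optimality of the Proposed Minorizer

### A. Derivation of the Lower Bound

For a real quadratic form $q$ on $\mathbb C^{n\times d}$ and $\Delta=X-\underline X$, let

$$Q_q(X,Y)=g(\underline X,\underline Y)+2\langle U,\Delta\rangle-\langle K,Y-\underline Y\rangle-q(\Delta). \tag{7}$$

Here $U=(\underline Y+\underline X\underline X^*)^{-1}\underline X$ and $K=\underline Y^{-1}-(\underline Y+\underline X\underline X^*)^{-1}$ match the first derivatives of $g$. We call $q$ *admissible* if $Q_q\le g$ for all $X$ and all $Y\succ0$. The family in [8] has $n=d=1$ and $q(\Delta)=a|\Delta|^2$.

*Normal coordinates.* Complete $T$ to a unitary matrix $\tilde T$. Complete $W$ to $\tilde W$ with a $\underline Y$-orthonormal basis of $\ker\underline X^*$. The invertible substitution $(X,Y)\mapsto(\tilde W^*X\tilde T,\tilde W^*Y\tilde W)$ preserves $g$. With $y_i=\gamma_i/(1+\gamma_i)$, it gives

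$$\underline X=\sum_{i\le r}z_iE_{ii},\quad\underline Y=\operatorname{diag}(y_1,\dots,y_r,I),\quad2U=\sum_{i\le r}p_iE_{ii},\quad K=\operatorname{diag}(I_r,0).$$

The matrix $W^*XT$ becomes the leading $r\times r$ block $X_{[r]}$. We use these coordinates unless stated otherwise.

Define $\omega$ on $[0,\infty)$ by $\omega(2\sinh t)=2t+1-e^{-2t}$. Direct calculation from (2) gives

$$\omega'(z)=p=b-2az,\qquad\omega(z)=bz-az^2=pz+az^2. \tag{8}$$

Thus $\omega$ is increasing and concave. The first lemma is the conjugate formula of [11], [12]. We include a proof that covers every rank.

**Lemma 1.** *If $\hat X$ consists of the first $r$ rows of $X$, then*

$$F(X):=\inf_{Y\succ0}\big\{g(X,Y)+\langle K,Y\rangle\big\}=\sum_{k=1}^r\omega\big(s_k(\hat X)\big). \tag{9}$$

*Proof.* Let $S=Y_{[r]}$ and $\Sigma=\hat X\hat X^*$. We have $Y^{-1}\succeq\operatorname{diag}(S^{-1},0)$, and equality is approached by $Y=\operatorname{diag}(S,\tau I)$ as $\tau\to\infty$. Hence

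$$F(X)=\inf_{S\succ0}\{\log\det(S+\Sigma)-\log\det S+\operatorname{tr}S\}.$$

If $\Sigma\succ0$, the objective diverges at the boundary and at infinity. A minimizer therefore exists and satisfies $S^{-1}-(S+\Sigma)^{-1}=I$. Thus $\Sigma$ is a function of $S$, and corresponding eigenvalues $s^2$ and $y$ obey $y(y+s^2)=s^2$. For $s=2\sinh t$, this gives $y=1-e^{-2t}$ and the contribution $\omega(s)$.

For singular $\Sigma$, use $\Sigma+\epsilon I$ and exchange the infima over $S$ and $\epsilon>0$. □

Consequently, $q$ is admissible if and only if

$$q(\Delta)\ge F(\underline X)+\sum_{i\le r}p_i\operatorname{Re}\Delta_{ii}-F(\underline X+\Delta)\quad\text{for all }\Delta. \tag{10}$$

We need two properties of $C$. The first is a Gram representation.

**Lemma 2.** *There is a positive function $\mu$ on $(0,2)$ such that*

$$c_{ij}=\int_0^2(b_i-\theta)_+(b_j-\theta)_+\,\mu(\theta)\,d\theta,\qquad\int_0^{b_i}\mu(\theta)\,d\theta=\frac1{8(t_i-\tanh t_i)}. \tag{11}$$

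*Moreover, $A(\beta)=\int_0^2(\beta-\theta)_+^2\,\mu(\theta)\,d\theta$ satisfies*

$$\beta h-A(\beta)h^2\le\omega(h)\qquad(\beta<2,\ h\ge0). \tag{12}$$

*Proof.* The function $b(t)$ decreases strictly from $2$ to $0$, so we may define $A$ on $(0,2)$ by $A(b(t))=a(t)$. Differentiating $\omega(z)=bz-az^2$ in $t$ and using (8) gives $b'=za'$. Therefore

$$A'(b(t))=\frac1{z(t)},\qquad A''(b(t))=\frac1{4(t-\tanh t)}.$$

The last expression has negative derivative in $t$, so $\mu=A'''/2$ is positive. All of $A$, $A'$ and $A''$ tend to zero as $b\to0$. Taylor's formula now gives the stated integral for $A$ and the second identity in (11).

For $i\le j$ we have $b_i\le b_j$, and the first integral in (11) equals

$$A(b_i)+\tfrac12(b_j-b_i)A'(b_i)=a_i+\frac{b_j-b_i}{2z_i}=c_{ij}.$$

Inequality (12) is trivial if $h=0$ or $\beta\le0$. For $h=z(t)$, its left side is concave in $\beta$ and stationary at $\beta=b(t)$, where it equals $\omega(h)$. □

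A real symmetric matrix $N$ is *conditionally negative definite* (CND) if $x^*Nx\le0$ for every complex $x$ with $\sum_ix_i=0$. For such a matrix,

$$S,S'\succeq0,\quad SS'=0\quad\Longrightarrow\quad\langle N\circ S,S'\rangle\le0. \tag{13}$$

To see this, write $S$ and $S'$ as sums of terms $uu^*$ and $vv^*$ with $u\perp v$, and apply the definition to $x_i=u_i\bar v_i$.

The second property of $C$ is that it turns one distance matrix into another CND matrix. The proof uses the standard device of decomposing a distance into cuts [17].

**Lemma 3.** *Let $N_{ij}=|z_i-z_j|$. Both $N$ and $D=2N\circ C$ are CND.*

*Proof.* If $\chi_i\in\{0,1\}$, the matrix $|\chi_i-\chi_j|=\chi_i+\chi_j-2\chi_i\chi_j$ is CND. Integrating over thresholds shows that $|x_i-x_j|$ is CND for any real numbers $x_i$. This covers $N$.

The entries of $D$ are values of the following function, defined for $s\le t$:

$$\begin{aligned}D(s,t)&=\Big(1-\frac{z(s)}{z(t)}\Big)\big(b(s)-p(t)\big)\\&=b(s)-p(t)-\frac{2s}{\sinh t}+2(\coth t-1)\sinh s.\end{aligned}$$

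Its mixed derivative is

$$\kappa(s,t)=\frac{2(\cosh t-\cosh s)}{\sinh^2t}\ge0.$$

Its boundary values are $D(t,t)=0$, $D(0,t)=2-p(t)$ and $D(s,\infty)=b(s)$. Hence

$$\begin{aligned}\int_0^s\!\!\int_s^t\kappa(u,v)\,dv\,du&=D(s,t)-\big(p(s)-p(t)\big),\\ \int_s^t\!\!\int_t^\infty\kappa(u,v)\,dv\,du&=D(s,t)-\big(b(s)-b(t)\big).\end{aligned}$$

Up to a null set, the two regions consist of the intervals $(u,v)$ that contain exactly one of $s$ and $t$. Adding the identities gives

$$2D_{ij}=|p_i-p_j|+|b_i-b_j|+\iint_{0<u<v}\big|1_{(u,v)}(t_i)-1_{(u,v)}(t_j)\big|\,\kappa(u,v)\,du\,dv.$$

Every term on the right is CND. □

We can now prove the matrix inequality behind (4).

**Proposition 4.** *For every $Z\in\mathbb C^{r\times r}$,*

$$\Phi(\operatorname{He}Z)\le\sum_{k=1}^r\omega\big(s_k(Z)\big).$$

*Proof.* Let $\mathcal K$ be the closed set of Hermitian matrices $H$ with $\lambda_k(H)\le s_k(Z)$ for all $k$. The Fan–Hoffman inequality [18], [19, Ch. III] states that $\lambda_k(\operatorname{He}Z)\le s_k(Z)$, so $\operatorname{He}Z\in\mathcal K$. Since all $c_{ij}$ are positive, $\Phi$ attains its maximum over $\mathcal K$ at some $H$. It suffices to bound $\Phi(H)$.

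*Step 1: the maximizer is positive semidefinite.* Let $\Lambda=B-2C\circ H$ be the gradient of $\Phi$ at $H$. For every vector $x$ and $\epsilon>0$, we have $H-\epsilon xx^*\in\mathcal K$, so $\Lambda\succeq0$. For $0<\epsilon<1$, we also have $H+\epsilon H_-\in\mathcal K$, so $\langle\Lambda,H_-\rangle\le0$. It follows that $\Lambda H_-=0$.

Since $N$ has zero diagonal, $N\circ\Lambda=-D\circ H$. By Lemma 3, we may apply (13) to $N$ with the pair $(\Lambda,H_-)$ and to $D$ with the pair $(H_+,H_-)$. This yields

$$0\ge\langle N\circ\Lambda,H_-\rangle=\langle D\circ H_-,H_-\rangle-\langle D\circ H_+,H_-\rangle\ge\sum_{i,j}D_{ij}\,|(H_-)_{ij}|^2.$$

Thus $(H_-)_{ij}=0$ whenever $z_i\ne z_j$. Since $c_{ij}=a_i$ when $z_i=z_j$, we get $C\circ H_-=\operatorname{diag}(a_i)H_-$. Using $H_-H=-H_-^2$, we obtain

$$0=\langle\Lambda,H_-\rangle=\operatorname{tr}(BH_-)+2\operatorname{tr}\big(\operatorname{diag}(a_i)H_-^2\big).$$

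As $B\succ0$, this forces $H_-=0$.

*Step 2: the bound for $H\succeq0$.* Take an eigendecomposition $H=\sum_kh_ku_ku_k^*$ with $0\le h_k\le s_k(Z)$. Put $\beta_k=u_k^*Bu_k$ and $B_\theta=(B-\theta I)_+$. Then $u_k^*B_\theta u_k\ge(\beta_k-\theta)_+$, and (11) gives

$$\begin{aligned}\sum_{i,j}c_{ij}|H_{ij}|^2&=\int\operatorname{tr}(B_\theta HB_\theta H)\,\mu\,d\theta\\&=\int\sum_{k,l}h_kh_l\,|u_k^*B_\theta u_l|^2\,\mu\,d\theta\ \ge\ \sum_kh_k^2A(\beta_k).\end{aligned}$$

Since $\operatorname{tr}(BH)=\sum_k\beta_kh_k$, inequality (12) yields $\Phi(H)\le\sum_k\omega(h_k)\le\sum_k\omega(s_k(Z))$. □

### B. Theoretical Optimality

Expanding (4) about the reference point and using (8) shows that $Q_\star=Q_{q_\star}$, where

$$q_\star(\Delta)=\sum_{i,j\le r}c_{ij}\left|\frac{\Delta_{ij}+\overline{\Delta_{ji}}}2\right|^2. \tag{14}$$

This form is diagonal in the real orthonormal basis $\mathcal B$ of $\mathbb C^{n\times d}$ that consists of:

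- the matrices $E_{jj}$ for $j\le r$, and $(\zeta E_{ij}+\bar\zeta E_{ji})/\sqrt2$ for $i<j\le r$ and $\zeta\in\{1,\mathrm i\}$;
- the same matrices multiplied by $\mathrm i$;
- the matrices $E_{ij}$ and $\mathrm iE_{ij}$ outside the leading block.

By the norm or trace of a form we mean that of its symmetric matrix in $\mathcal B$. We call $q$ *stream-tight* if $q(E_{jj})=a_j$ for all $j\le r$. This says that $Q_q$ has the optimal scalar coefficient of [8] when only the amplitude of one stream varies. Both $q_\star$ and matrix XMMSE are stream-tight.

**Theorem 5** (Optimal curvature of the MIMO rate)**.** *Let $n$ and $d$ be arbitrary, $\underline X\ne0$ and $\underline Y\succ0$.*

*(a) The form $q_\star$ is admissible.*

*(b) Every admissible $q$ is positive semidefinite and satisfies $q(E_{jj})\ge a_j$ for $j\le r$. If $q$ is also stream-tight, then $q(S)\ge q_\star(S)$ for every $S\in\mathcal B$.*

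*(c) Among admissible stream-tight forms, $q_\star$ minimizes every unitarily invariant norm and is the unique minimizer of the Frobenius norm. It is pointwise least among those that are diagonal in $\mathcal B$.*

*(d) Let $Q$ be any real polynomial of degree at most two in the real coordinates of $(X,Y)$. If $Q_\star\le Q\le g$ for all $X$ and all $Y\succ0$, then $Q=Q_\star$.*

*Proof.* (a) Deleting columns does not increase singular values. Proposition 4 and Lemma 1 therefore give

$$\Phi(\operatorname{He}X_{[r]})\le F(X)\le g(X,Y)+\langle K,Y\rangle.$$

(b) Replace $\Delta$ by $\tau\Delta$ in (10). The right side is $\mathcal O(\tau)$ as $\tau\to\infty$, so $q\ge0$. Taking $\Delta=-z_jE_{jj}$ gives

$$z_j^2\,q(E_{jj})\ge\omega(z_j)-p_jz_j=a_jz_j^2.$$

Now suppose that $q$ is stream-tight, and fix $i<j\le r$. By (10) and the concavity of $\omega$,

$$q(-z_jE_{jj}+\epsilon E_{ii})\ge a_jz_j^2$$

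for all small real $\epsilon$, with equality at $\epsilon=0$. Hence $q$ has no cross term between $E_{ii}$ and $E_{jj}$.

Let $S=(\zeta E_{ij}+\bar\zeta E_{ji})/\sqrt2$. We switch off stream $j$ and rotate stream $i$ toward it. That is, we replace the principal block $\operatorname{diag}(z_i,z_j)$ of $\underline X$ by $z_iuu^*$, where $u=(\cos\epsilon,\bar\zeta\sin\epsilon)^{\mathsf T}$. The perturbation is

$$\Delta_\epsilon=-z_jE_{jj}+\sqrt2\,z_i\sin\epsilon\cos\epsilon\;S+z_i\sin^2\epsilon\,(E_{jj}-E_{ii}).$$

It lowers $F$ by exactly $\omega(z_j)$, so (10) becomes

$$q(\Delta_\epsilon)\ge a_jz_j^2+z_i(p_j-p_i)\sin^2\epsilon.$$

On the other hand,

$$\tfrac12\big(q(\Delta_\epsilon)+q(\Delta_{-\epsilon})\big)=a_jz_j^2+2\epsilon^2\big(z_i^2q(S)-a_jz_iz_j\big)+\mathcal O(\epsilon^4).$$

Comparing the terms of order $\epsilon^2$ gives

$$q(S)\ge\frac{p_j+2a_jz_j-p_i}{2z_i}=c_{ij}=q_\star(S).$$

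On the matrices $E_{jj}$, $j\le r$, the two forms agree. On all remaining elements of $\mathcal B$, $q_\star$ vanishes and $q\ge0$.

(c) Replacing a matrix by its diagonal does not increase a unitarily invariant norm, and such norms are monotone on nonnegative diagonal matrices [19, Ch. IV]. The claims follow from (b). Equality in the Frobenius norm forces equal diagonals and zero off-diagonal entries.

(d) The difference $\Psi=Q-Q_\star$ is nonnegative near the reference point and vanishes there. It is thus a positive semidefinite form in $(\Delta,Y-\underline Y)$. For $S\succeq0$,

$$\tau^2\Psi(0,S)\le(g-Q_\star)(\underline X,\underline Y+\tau S)=\mathcal O(\tau)\qquad(\tau\to\infty).$$

So $(0,S)$ lies in the kernel of $\Psi$. Such matrices $S$ span the Hermitian matrices, and hence $\Psi$ depends only on $\Delta$.

The form $q=q_\star-\Psi$ is admissible and satisfies $q\le q_\star$. By (b), it is stream-tight and agrees with $q_\star$ on $\mathcal B$. The positive semidefinite form $\Psi$ therefore has zero diagonal, so $\Psi=0$. □

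The forms considered in [8] are *circular*, meaning that $q(\mathrm i\Delta)=q(\Delta)$. The same coefficients are optimal under this restriction.

**Corollary 6.** *The form $q_\circ(\Delta)=\sum_{i,j\le r}c_{ij}|\Delta_{ij}|^2$ is admissible, and no other admissible circular form is pointwise below it. Among admissible stream-tight circular forms, it has the properties in Theorem 5(c).*

*Proof.* We have $q_\circ(\Delta)=q_\star(\Delta)+q_\star(\mathrm i\Delta)$, so $q_\circ$ is admissible and diagonal in $\mathcal B$. For an admissible stream-tight circular $q$, Theorem 5(b) gives $q\ge q_\circ$ on $\mathcal B$. The arguments for (c) and for the last step of (d) then apply. □

For $n=d=1$, the coefficient of $q_\circ$ in the original coordinates is

$$\frac1{|\underline x|^2}\Big(\log(1+\gamma_1)-\frac{\gamma_1}{1+\gamma_1}\Big),$$

and we recover [8, Thm. 1]. With several streams, maximality cannot be strengthened to pointwise domination of every competitor.

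**Proposition 7.** *If $r\ge2$, no admissible form is pointwise below all the others.*

*Proof.* Let $x_i$ be column $i$ of $X$, and let $Y^{(i)}=Y+\sum_{i<j\le r}x_jx_j^*$. Telescoping the determinant, as in successive decoding, and applying the Cauchy–Schwarz inequality give

$$g(X,Y)\ge\sum_{i\le r}\log\big(1+x_i^*(Y^{(i)})^{-1}x_i\big)\ge\sum_{i\le r}\log\Big(1+\frac{|X_{ii}|^2}{Y^{(i)}_{ii}}\Big).$$

By the scalar case of (9) and by (12), the $i$th term is at least $b_i\operatorname{Re}X_{ii}-a_i|X_{ii}|^2-Y^{(i)}_{ii}$. Thus

$$q(\Delta)=\sum_{i\le r}a_i|\Delta_{ii}|^2+\sum_{i<j\le r}|\Delta_{ij}|^2$$

is admissible, and $q(E_{21})=0<q_\star(E_{21})$. By Theorem 5(d), a least form would have to equal $q_\star$, which is a contradiction. □

### C. Comparison with XMMSE

With $U_\tau=(\underline Y+\tau\underline X\underline X^*)^{-1}\underline X$, the matrix XMMSE bound [7], [10] is

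$$\int_0^1\Big(2\langle U_\tau,X\rangle-\operatorname{tr}\big(U_\tau^*(Y+\tau XX^*)U_\tau\big)\Big)\,d\tau.$$

In normal coordinates, XMMSE and WMMSE have the form (7) with

$$q_{\rm X}(\Delta)=\sum_{i\le r,\,j\le d}a_i|\Delta_{ij}|^2,\qquad q_{\rm W}(\Delta)=\sum_{i\le r,\,j\le d}|\Delta_{ij}|^2.$$

By (11), $c_{ij}\le\sqrt{a_ia_j}$. Also $a_i<1/2$, because $2t<\sinh2t$. It follows that

$$q_\star\le\tfrac12\,q_{\rm W},\qquad\operatorname{tr}q_\star=\sum_{i,j}c_{ij}\le\frac r{2d}\operatorname{tr}q_{\rm X}.$$

In the direction $(E_{ij}+E_{ji})/\sqrt2$, XMMSE has curvature $(a_i+a_j)/2$, whereas the optimal value is $c_{ij}$. As $\gamma_i\to\infty$ with $\gamma_j$ fixed, their ratio is asymptotic to $(a_j/b_j)\sqrt{\gamma_i}$.

**Proposition 8.** *For every $\underline X\ne0$, the form*

$$q_\dagger(\Delta)=\tfrac12\sum_{i,j\le r}\Big(a_i|\Delta_{ij}|^2+c_{ij}\operatorname{Re}(\Delta_{ij}\Delta_{ji})\Big)$$

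*is admissible, with $q_\dagger\le q_{\rm X}$ and $q_\dagger\ne q_{\rm X}$. Hence XMMSE is not maximal.*

*Proof.* Let $Z=X_{[r]}$. By (11),

$$q_\dagger(X)=\int\|\operatorname{He}(B_\theta Z)\|_F^2\,\mu\,d\theta\le\int\|B_\theta Z\|_F^2\,\mu\,d\theta\le q_{\rm X}(X).$$

The inequality is strict at $X=\mathrm iE_{11}$.

Take a singular value decomposition $Z=\sum_ks_ku_kv_k^*$, and put $\beta_k=\operatorname{Re}v_k^*Bu_k$. Since $B-B_\theta$ has spectral norm at most $\theta$,

$$v_k^*\operatorname{He}(B_\theta Z)v_k\ge s_k(\beta_k-\theta).$$

Hence $q_\dagger(X)\ge\sum_ks_k^2A(\beta_k)$. As $\langle B,Z\rangle=\sum_ks_k\beta_k$, inequality (12) gives $\langle B,Z\rangle-q_\dagger(X)\le F(X)$. By (8), this is (10) for $q_\dagger$. □

Unlike $q_\dagger$, the maximal choice $q_\star$ need not lie below $q_{\rm X}$ in every direction. Section IV gives an example. However, (1) is invariant under right multiplication of each precoder by a unitary matrix, and local convergence depends only on the curvature modulo these rotations.

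Khan ordered the local rates of pointwise ordered surrogates [11, Prop. 6]. The next theorem starts from the same Jacobian formula but needs no pointwise order.

**Theorem 9** (Local contraction)**.** *Let $\underline V$ be a local maximizer of (1) at which every $X_\ell$ has full column rank and every power multiplier $\eta_\ell$ is positive. Let $\mathcal T$ be the tangent space at $\underline V$ of the product of the power spheres, and let*

$$\mathcal G=\{(\underline V_\ell\Omega_\ell)_\ell:\ \Omega_\ell^*=-\Omega_\ell\}\subset\mathcal T.$$

*On this product of spheres, the updates of Algorithm 1 and of XMMSE fix $\underline V$ and are differentiable there. Their Jacobians induce maps on $\mathcal T/\mathcal G$ whose eigenvalues, in decreasing order, satisfy*

$$0\le\rho_k^\star\le\rho_k^{\rm X}\le1\qquad\text{for every }k.$$

*Proof.* *Step 1: the Jacobian.* We identify quadratic forms with self-adjoint operators. For either method, the surrogate at $V$ has curvature

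$$\mathcal S_V(\delta)=\sum_\ell\big(\operatorname{tr}(\delta_\ell^*L_\ell\delta_\ell)+w_\ell\,q_\ell(G_{\ell\ell}\delta_\ell)\big),$$

which is continuous in $V$ near $\underline V$. The update $V^+$ satisfies

$$\tfrac12\nabla f(V)-\mathcal S_V(V^+-V)=(\eta_\ell^+V_\ell^+)_\ell. \tag{15}$$

At $V=\underline V$, the unique maximizer of the surrogate is $\underline V$, because positive multipliers make its Lagrangian strictly concave. By compactness and (15), $V^+\to\underline V$ and $\eta^+\to\eta$ as $V\to\underline V$. For nearby $V$, the update is therefore unique and lies on the spheres.

Let $\eta$ also denote blockwise multiplication by $\eta_\ell$. Let $\mathcal M$ and $\mathcal N$ be the compressions to $\mathcal T$ of $\mathcal S_{\underline V}+\eta$ and $\eta-\frac12\nabla^2f(\underline V)$, respectively. Subtract from (15) its value at $\underline V$, and project onto $\mathcal T$. For $\delta=V-\underline V$ and $\delta^+=V^+-\underline V$, whose normal components are of second order, this gives

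$$\mathcal M(\delta^+-\delta)=-\mathcal N\delta+o(\|\delta\|+\|\delta^+\|).$$

Since $\mathcal M\succ0$, the Jacobian is $I-\mathcal M^{-1}\mathcal N$.

Local maximality gives $\mathcal N\succeq0$, and minorization gives $\mathcal N\preceq\mathcal M$. Unitary invariance gives $\mathcal G\subset\ker\mathcal N$. Restricting to the $\mathcal M$-orthogonal complement of $\mathcal G$ shows that the numbers $1-\rho_k$ are the min–max values of $\mathcal N/\bar{\mathcal M}$ on $\mathcal T/\mathcal G$, where

$$\bar{\mathcal M}(\delta)=\min_{\xi\in\mathcal G}\mathcal M(\delta+\xi).$$

It remains to prove that $\bar{\mathcal M}_\star\le\bar{\mathcal M}_{\rm X}$.

*Step 2: reduction to one link.* In the original coordinates, put $\Pi=W\operatorname{diag}(1/\gamma_i)W^*$, so that $\Pi\underline X=U$. With $G=G_{\ell\ell}$, stationarity of (1) reads

$$(L+\eta I-wG^*\Pi G)\underline V=0.$$

The quadratic form of the matrix in parentheses is thus unchanged by $\delta\mapsto\delta+\underline V\Omega$, and it is common to both methods. In normal coordinates, the rest of the link's contribution to $\mathcal M$ is $w$ times

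$$\tilde q(\Delta)=q(\Delta)+\sum_{i,j\le r}\frac{|\Delta_{ij}|^2}{\gamma_i}.$$

Choose the skew-Hermitian matrix $\Omega_{ij}=(\overline{\Delta_{ji}}-\Delta_{ij})/(z_i+z_j)$. Then $\Delta'=\Delta+\underline X\Omega$ has a Hermitian leading block, with

$$\Delta'_{ij}=\frac{z_j\Delta_{ij}+z_i\overline{\Delta_{ji}}}{z_i+z_j}.$$

It suffices to show that $\tilde q_\star(\Delta')\le\tilde q_{\rm X}(\Delta)$.

*Step 3: comparison of entries.* Let $m_i=a_i+1/\gamma_i=2t_i/z_i^2$. The diagonal terms satisfy $m_i(\operatorname{Re}\Delta_{ii})^2\le m_i|\Delta_{ii}|^2$.

A pair $i<j$ contributes $(m_i+m_j-e_{ij})|\Delta'_{ij}|^2$ to $\tilde q_\star(\Delta')$, where $e_{ij}=a_i+a_j-2c_{ij}$. By the Cauchy–Schwarz inequality, its contribution to $\tilde q_{\rm X}(\Delta)$ is

$$\begin{aligned}m_i|\Delta_{ij}|^2+m_j|\Delta_{ji}|^2&\ge\frac{m_im_j(z_i+z_j)^2}{m_iz_i^2+m_jz_j^2}\,|\Delta'_{ij}|^2\\&=\Big(m_i+m_j-\frac{(b_i-b_j)^2}{8(t_i+t_j)}\Big)|\Delta'_{ij}|^2.\end{aligned}$$

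The equality uses $m_iz_i=b_i/2$ and $m_iz_i^2=2t_i$. Finally, (11) gives

$$e_{ij}=\int\big((b_i-\theta)_+-(b_j-\theta)_+\big)^2\mu\,d\theta\ge\frac{(b_i-b_j)^2}{8(t_i-\tanh t_i)}\ge\frac{(b_i-b_j)^2}{8(t_i+t_j)}.$$

Summing over the entries completes the proof. □

### D. A Known Noise Floor

Theorem 5, like the tightness theorems of [8] and [11], allows arbitrarily small interference-plus-noise power. In (1), only $Y\succeq\sigma^2I$ occurs. For one stream, the resulting gain can be found exactly with the quotient characterization of sharp bounds in [14].

**Proposition 10.** *Let $r=1$ and, in the original coordinates, $\underline Y\succeq\sigma^2I\succ0$. Suppose that $\nu=\sigma^2\|W\|^2<y_1$, so that some interference passes the filter $W$. Put $x_\nu=\nu/\sqrt{1-\nu}$ and*

$$a_\nu=\max_{0\le x\le x_\nu}\frac{\omega(z_1)+p_1(x-z_1)-\nu-\log(1+x^2/\nu)}{(x-z_1)^2}.$$

*Then $q(\Delta)=a_\nu(\operatorname{Re}\Delta_{11})^2$ gives a minorizer on the domain $Y\succeq\sigma^2I$. Every form $q$ that gives a minorizer there has $q(E_{11})\ge a_\nu$. Moreover, $0<a_\nu<a_1$.*

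*Proof.* In normal coordinates, the floor is a matrix $Y_0$ with leading entry $\nu$. Argue as in Lemma 1, now with $Y=Y_0+\operatorname{diag}(y-\nu,\tau I)$. The envelope becomes $\omega_\nu(\|\hat X\|)$, where

$$\omega_\nu(x)=\min_{y\ge\nu}\{\log(1+x^2/y)+y\}.$$

This function increases with $|x|$. It equals $\nu+\log(1+x^2/\nu)$ for $|x|\le x_\nu$, and $\omega(|x|)$ otherwise. Note that $x_\nu<z_1$. Since $\|\hat X\|\ge|\operatorname{Re}X_{11}|$, with equality along $E_{11}$, the first two claims hold with the coefficient $\sup_{x\ne z_1}\psi_\nu(x)$, where

$$\psi_\nu(x)=\frac{\omega(z_1)+p_1(x-z_1)-\omega_\nu(x)}{(x-z_1)^2}.$$

Let $\psi_0$ be the same quotient with $\omega$ in place of $\omega_\nu$. We have $-\omega''(z(t))=2/(1+e^{2t})$, which is positive and strictly decreasing. By the integral form of Taylor's remainder, $\psi_0$ is positive and strictly decreasing on $[0,\infty)$, with $\psi_0(0)=a_1$.

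For $x\ge x_\nu$, we have $\psi_\nu=\psi_0$. For $x<0$, we have $\psi_\nu(x)\le\max\{0,\psi_\nu(0)\}$. The supremum is therefore positive and attained in $[0,x_\nu]$, so it equals $a_\nu$. On this interval $\psi_\nu\le\psi_0$, with strict inequality at $0$. Hence $a_\nu<a_1$. □

At $X=0$, this bound exceeds the envelope $F(X)-\langle K,Y\rangle$ by $(a_1-a_\nu)z_1^2$.

## IV. Numerical Example

The values in this section come from closed-form expressions. No network simulations are reported.

Consider one link with $G=\operatorname{diag}(10,2)$, $w=\sigma^2=1$ and $P=1.74$. Water-filling gives $\eta=1$ and $(\gamma_1,\gamma_2)=(99,3)$. Then $a_1\approx0.0369$, $a_2\approx0.2828$ and $c_{12}\approx0.0833$. Since $q_\star(E_{12})=c_{12}/2>a_1=q_{\rm X}(E_{12})$, the two bounds are not pointwise ordered here.

For this link, $\mathcal M=\tilde q$ and

$$\mathcal N(\Delta)=\frac12\sum_{i,j}\frac{|z_j\Delta_{ij}+z_i\overline{\Delta_{ji}}|^2}{\gamma_i\gamma_j}.$$

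The quotient $\mathcal T/\mathcal G$ splits into a complex mode that mixes the streams and a real mode that moves power between them. Minimizing $\mathcal M$ with $z_2\Delta_{12}+z_1\overline{\Delta_{21}}$ fixed gives the contraction factors of the mixing mode:

$$\rho^{\rm X}=1-\frac{y_1y_2}2\Big(\frac1{t_1}+\frac1{t_2}\Big),\qquad\rho^\star=1-\frac{2(y_1+y_2)+c_{12}(z_1-z_2)^2}{2+c_{12}(\gamma_1+\gamma_2)}.$$

| | WMMSE | XMMSE | Proposed |
|---|---|---|---|
| Curvature along $(E_{12}+E_{21})/\sqrt2$ | 1 | 0.160 | 0.083 |
| Trace of the curvature | 8 | 1.279 | 0.486 |
| Contraction factor, mixing mode | 0.745 | 0.303 | 0.108 |
| Contraction factor, power mode | 0.962 | 0.442 | 0.442 |

If both SINRs grow with $\gamma_1/\gamma_2\to\alpha>1$, then $\rho^{\rm X}\to1$, whereas $\rho^\star\to2\sqrt\alpha/(1+\alpha)<1$.

The power mode has the same factor under both methods, because XMMSE is already stream-tight. It is the slowest mode in the table. In this example, the gain therefore concerns the alignment of the streams, and the spectral radius is unchanged.

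## V. Conclusion

We have extended the optimality theory of quadratic rate minorizers from one scalar coefficient to arbitrary quadratic forms and arbitrary MIMO dimensions. Once the scalar optimum is imposed on each stream, the least possible cross-stream curvatures are those in (3), and the bound (4) attains all of them together. On the domain $Y\succ0$, this bound is maximal among all quadratic polynomials, while matrix XMMSE is not. Under the hypotheses of Theorem 9, its local contraction factors are no larger than those of XMMSE. With a known noise floor, we have determined the optimal coefficient only for one stream, and the multi-stream version of that problem remains open.
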